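\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\z}{\hat z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sat}{\operatorname{sat}}

\title{An Energy Approach for the Global Control of Tethered Quadrotors with a Lumped-Mass Cable That May Go Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note studies set-point control of a quadrotor whose center of mass is tethered to a fixed anchor. The cable is a finite chain of point masses joined by inextensible segments. It may go slack, snap taut, and strike the ground, provided that contacts create no energy. A bounded control law with one binary memory state is proposed. It uses neither the inertia matrix nor measurements of the cable. Consider any hover with positive tensions, thrust strictly within its limits and, if the ground is modeled, a cable that rises from the anchor. Under one explicit bound on a position-to-attitude coupling, and for all positive attitude and damping gains, this hover is uniformly globally asymptotically stable. If the cable impacts are uniformly dissipative, the cable also becomes permanently taut in finite time and the convergence is exponential. For rigid segments, no ground, and a smaller coupling, the memoryless version of the law is almost globally stabilizing.
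\end{abstract}

\section{Introduction}

A tether lets an Unmanned Aerial Vehicle (UAV) draw power from the ground and stay airborne for long periods. It also complicates the dynamics. A cable has weight, vibrates, and cannot push. After a large disturbance it goes slack, and tension returns through impacts.

Stability results for tethered UAVs usually exclude these events. For a planar vehicle on a taut link, cascade control is studied in \cite{nicotra}, and almost globally convergent controllers are given in \cite{tognon}. In three dimensions, Lee \cite{lee} treats both one rigid link and a chain of rigid links. The chain is stabilized at the vertical using measurements of every link, a final stage based on linearization, and a fast attitude loop. A massless cable that may go slack is modeled as a unilateral spring in \cite{human}, for a position-controlled vehicle.

Our starting point is Theorem 1 of Nguyen, Nicotra, and Garone \cite{source}. It concerns a geodesic position loop in cascade with a quaternion PD loop, which does not use the inertia matrix. It states that the set-point is \emph{locally} asymptotically stable if the cable is \emph{massless} and \emph{rigid} and the attitude gain is \emph{sufficiently large}.

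In this note, we remove these four restrictions by changing the way in which the position error enters the PD loop. The closed loop becomes a damped mechanical system, and the high-gain hypothesis is replaced by the static inequality \eqref{eq:gamma}. Theorem \ref{thm:main} gives uniform global asymptotic stability of every attainable set-point, for any finite number of cable masses and passive contacts. Theorem \ref{thm:rigid} gives almost global stability for rigid segments without ground, under a stronger inequality. It includes the model of \cite{source}. We know of no earlier global result for a tethered quadrotor with both attitude dynamics and cable impacts.

Several ingredients are classical. Potential shaping with damping injection is due to \cite{takegaki}. The coupling is a form of positive position feedback \cite{fanson}, and \eqref{eq:gamma} is analogous to the DC gain condition for negative imaginary systems \cite{lanzon}, a theory applied to untethered quadrotors in \cite{ghallab}. The quaternion hysteresis is that of \cite{mayhew}. The recursion along the cable is the one behind the flatness of towed cables \cite{murray}. Finite-time extinction of impacts at one constraint is studied in \cite{or}. We prove the version for several constraints that we need.

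\section{Problem Statement}

Consider $n\ge1$ masses $m_i>0$ with positions $p_i\in\mathbb R^3$ and velocities $v_i$. The anchor is $p_0=0$, with $v_0=0$, and the last mass is the UAV. Segment $i$ joins $p_{i-1}$ to $p_i$ and has length $\ell_i>0$. Define
\[
L:=\sum_i\ell_i,\qquad r_i:=(p_i-p_{i-1})/\ell_i,\qquad z_i:=\ip{p_i}{\z},
\]
where $\z=[0\ 0\ 1]^T$ points upward. The case $n=1$ is a massless cable. Following \cite{moreau}, we write the dynamics in terms of measures:
\begin{subequations}\label{eq:model}
\begin{align}
m_i\,dv_i&=F_i\,dt-r_i\,d\mu_i+r_{i+1}\,d\mu_{i+1}+d\nu_i,\label{eq:trans}\\
J\dot\omega&=-\omega\times J\omega+\tau,\label{eq:rot}\\
\dot q&=\tfrac12\,q\otimes\omega .
\end{align}
\end{subequations}
Here, $q$ is the unit quaternion of the attitude $R\in SO(3)$, $\omega$ the body angular velocity, $J=J^T>0$ the inertia, and $\tau$ the torque. The thrust $T\in[0,T_{max}]$ acts along $b:=R\z$, so that $F_n=Tb-m_ng\z$, and $F_i=-m_ig\z$ for $i<n$. The locally finite measures $\mu_i$ and $\nu_i$ on $(0,\infty)$ are the impulses of the segments and of the ground. The term with index $n+1$ is absent.

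A \emph{solution} is defined on $[0,\infty)$. Its components $p_i,q,\omega$ are locally Lipschitz, $\dot p_i=v_i$ almost everywhere, and $v_i$ is right-continuous with locally bounded variation. Moreover, it satisfies the following conditions.
\begin{itemize}
\item[(A1)] \emph{The cable only pulls.} We have $\|r_i\|\le1$, and $\mu_i\ge0$ is concentrated on $\{t:\|r_i\|=1\}$.
\item[(A2)] \emph{The ground only pushes.} In the model without ground, $\nu_i=0$. In the model with ground, $z_i\ge0$, $\nu_i$ is concentrated on $\{t:z_i=0\}$, and its variation satisfies $|\nu_i|\le c_f\ip{\nu_i}{\z}$ for a fixed $c_f\ge1$.
\item[(A3)] \emph{Contacts are passive.} The energy $\mathcal E:=\sum_i m_i(\frac12\|v_i\|^2+gz_i)$ satisfies $\mathcal E(t)-\mathcal E(s)\le\int_s^tT\ip{b}{v_n}$ for $s\le t$.
\end{itemize}
These conditions allow Coulomb friction on the ground, as well as simultaneous, accumulating, and perfectly elastic impacts. Contacts exert no torque on the UAV. Denoting jumps by $\Delta$, we use the next condition only where it is stated.
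\begin{itemize}
\item[(A4)] \emph{Cable impacts are uniformly dissipative.} For a fixed $\beta>0$, we have $\Delta\mathcal E\le-\beta\sum_im_i\|\Delta v_i\|^2$ whenever no mass touches the ground.
\end{itemize}
Moreau's impact law with restitution coefficient $e\in[0,1)$ satisfies (A4) with $\beta=(1-e)/(2+2e)$.

Our results concern every solution, and uniqueness is not needed. Existence depends on the contact law and is not studied here. For frictionless independent constraints and analytic data, as in our closed loop without ground between two switches, it is treated in \cite{ballard}.

The cable is \emph{taut} at a given time if $\|r_i\|=1$ and $\ip{r_i}{v_i-v_{i-1}}=0$ for all $i$. The \emph{rigid model} is \eqref{eq:model} without ground, with $\|r_i\|\equiv1$, and with $d\mu_i=\lambda_i\,dt$, where the multipliers $\lambda_i$ may have either sign.

A set-point is specified by a thrust $T_d\in(0,T_{max})$ and a unit quaternion $q_d$, with attitude $R_d$ and $b_d:=R_d\z$. The static force in segment $i$ is
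\[
f_i:=T_db_d-g\sum_{j\ge i}m_j\,\z .
\]
The set-point is \emph{attainable} if $f_*>0$, where
\[
f_*:=\min_i\|f_i\|\quad\text{without ground},\qquad f_*:=\ip{f_1}{\z}=\min_i\ip{f_i}{\z}\quad\text{with ground}.
\]
In both cases, $\|f_i\|\ge f_*$. The desired cable directions and UAV position are $u_i:=f_i/\|f_i\|$ and $p_d:=\sum_i\ell_iu_i$. For $n=1$, the hover of \cite{source} at a point $p_d$ of the open upper hemisphere, with pulling term $T_p$, corresponds to $T_db_d=m_1g\z+T_pp_d/L$ and is attainable.

The objective is to stabilize the state $r_i=u_i$, $v_i=0$, $R=R_d$, $\omega=0$ from every initial condition.

\section{Onboard Control}

\subsection{Control Law}

We first explain why the cascade of \cite{source} cannot work for all gains. Take $n=1$, $J=J_0I_3$, and $p_d=L\z$. With geodesic gains $K_{p,t},K_{d,t}$ and attitude gains $K_{p,q},K_{d,q}$, each horizontal channel of that cascade has the characteristic polynomial
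\[
\Big(J_0s^2+K_{d,q}s+\frac{K_{p,q}}2\Big)\Big(m_1s^2+\frac{T_p}L\Big)+\frac{K_{p,q}}2\Big(K_{d,t}s+K_{p,t}-\frac{T_p}L\Big).
\]
By the Routh--Hurwitz test, it is unstable if $m_1K_{d,q}<J_0K_{d,t}$. However, it is Hurwitz for all positive attitude gains if $K_{d,t}=0$ and $0<K_{p,t}<T_p/L$. In that case the commanded thrust leans slightly in the direction of the position error, and the lag of the attitude loop provides damping. The following law uses this effect globally.

Define $\tilde p:=p_n-p_d$, $\tilde q=(\tilde q_0,\tilde q_v):=q_d^{-1}\otimes q$, and $\sat_a(x):=x/\sqrt{1+\|x\|^2/a^2}$. The proposed law is
\begin{subequations}\label{eq:law}
\begin{align}
T&=T_d-\sat_{\bar T}\big(K_{d,t}\ip{b}{v_n}\big),\\
\tau&=K_{p,q}\big(\alpha\,\z\times R^T\tilde p-h\tilde q_v\big)-\sat_{\bar\tau}(K_{d,q}\omega),
\end{align}
\end{subequations}
where $K_{p,q},K_{d,q},K_{d,t},\bar\tau>0$ are arbitrary and $0<\bar T\le\min\{T_d,T_{max}-T_d\}$. The variable $h\in\{-1,1\}$ is initialized with $h\tilde q_0>-1/2$ and changes sign whenever $h\tilde q_0$ reaches $-1/2$. The coupling $\alpha>0$ satisfies
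\begin{equation}\label{eq:gamma}
\gamma:=\frac{4\alpha T_dL}{f_*}<1 .
\end{equation}

Since $\|\tilde p\|\le2L$, we always have $0<T<T_{max}$ and $\|\tau\|\le K_{p,q}(1+2\alpha L)+\bar\tau$. Hence, any positive torque limit can be met. Unless stated otherwise, the set-point is attainable and \eqref{eq:gamma} holds in what follows.

\subsection{Presence of a Slack Cable}

\subsubsection{Closed-Loop Energy}

Define $y:=T_d(b-b_d)$. A rotation by an angle $\zeta$ moves a unit vector by at most $2|\sin(\zeta/2)|$, and therefore
\begin{equation}\label{eq:y}
\|y\|\le2T_d\|\tilde q_v\| .
\end{equation}
With $\rho:=T_d/(\alpha K_{p,q})$, consider
\begin{gather*}
W:=\sum_i\ell_i\ip{f_i}{u_i-r_i},\qquad P:=\frac{2T_d}{\alpha}(1-h\tilde q_0),\qquad U:=W+P-\ip{y}{\tilde p},\\
V:=\frac12\sum_im_i\|v_i\|^2+\frac\rho2\,\omega^TJ\omega+U .
\end{gather*}
The first lemma shows that $V$ is a Lyapunov function for all gains.

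\begin{lemma}\label{lem:energy}
If $\|r_i\|\le1$ for all $i$, then
\begin{equation}\label{eq:pos}
4U\ge W+P\ge\frac{f_*}2\sum_i\ell_i\|r_i-u_i\|^2+\frac{T_d}\alpha\big((1-h\tilde q_0)^2+\|\tilde q_v\|^2\big).
\end{equation}
Along every solution of \eqref{eq:model}, \eqref{eq:law} with $k$ switches of $h$ in $(s,t]$,
\begin{equation}\label{eq:diss}
V(t)-V(s)\le-\int_s^tD-\frac{2T_d}{\alpha}\,k,
\end{equation}
where $D:=\ip{b}{v_n}\sat_{\bar T}(K_{d,t}\ip{b}{v_n})+\rho\ip{\omega}{\sat_{\bar\tau}(K_{d,q}\omega)}\ge0$.
\end{lemma}

\begin{proof}
The second inequality in \eqref{eq:pos} follows from the identities
\[
2\ip{u_i}{u_i-r_i}=\|r_i-u_i\|^2+1-\|r_i\|^2,\qquad 2(1-h\tilde q_0)=(1-h\tilde q_0)^2+\|\tilde q_v\|^2 .
\]
Since $\tilde p=\sum_i\ell_i(r_i-u_i)$, the Cauchy--Schwarz inequality gives $\|\tilde p\|^2\le2LW/f_*$. By \eqref{eq:y}, $\|y\|^2\le4\alpha T_dP$. Thus,
\[
|\ip y{\tilde p}|\le\sqrt{2\gamma WP}\le(W+P)/\sqrt2\le\tfrac34(W+P),
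\]
which proves the first inequality.

Next, the identity $\sum_i\ell_i\ip{f_i}{r_i}=T_d\ip{b_d}{p_n}-\sum_im_igz_i$ gives
\begin{equation}\label{eq:VE}
V=\mathcal E-T_d\ip b{\tilde p}+P+\tfrac\rho2\,\omega^TJ\omega+\text{const}.
\end{equation}
Between switches, $\dot b=R(\omega\times\z)$ and $\dot{\tilde q}_0=-\frac12\ip{\tilde q_v}\omega$ yield
\[
\frac d{dt}\ip b{\tilde p}=\ip b{v_n}+\ip\omega{\z\times R^T\tilde p},\qquad
\dot P=\frac{T_d}\alpha\ip{h\tilde q_v}\omega,\qquad
\frac d{dt}\frac{\omega^TJ\omega}2=\ip\omega\tau .
\]
Substituting \eqref{eq:law} and using (A3), all terms cancel except $-D$. Finally, a switch lowers $P$ from $3T_d/\alpha$ to $T_d/\alpha$.
\end{proof}

The dissipation $D$ involves only the attitude rate and one component of the UAV velocity. The next lemma shows that no motion of the cable can escape it.

\begin{lemma}\label{lem:zero}
Let $p_i,q,\omega$ be Lipschitz and satisfy \eqref{eq:model}, \eqref{eq:law} in the sense of distributions on an open interval, with $v_i=\dot p_i$, constant $h$, and measures satisfying (A1), (A2). If $D=0$ almost everywhere, then $\tilde q_v\equiv0$ and $r_i\equiv u_i$ for all $i$.
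\end{lemma}

\begin{proof}
We have $\omega\equiv0$, and $\ip b{v_n}=0$ and $T=T_d$ almost everywhere. Hence, $q$ is constant, and \eqref{eq:rot} gives
\begin{equation}\label{eq:bal}
h\tilde q_v=\alpha\,\z\times R^T\tilde p=\alpha R^T(b\times\tilde p).
\end{equation}
Both $b\times\tilde p$ and $\ip b{\tilde p}$ are therefore constant, and so is $p_n$. By \eqref{eq:y} and \eqref{eq:bal},
\begin{equation}\label{eq:ysmall}
\|y\|\le2\alpha T_d\|\tilde p\|\le\gamma f_*<f_* .
\end{equation}

We show by descending induction on $i$ that $p_i$ is constant and
\begin{equation}\label{eq:ind}
r_i\,d\mu_i=(f_i+y)\,dt+d\nu_i .
\end{equation}
For $i=n$, this is \eqref{eq:trans}. Assume that it holds for $i$. If the ground is present and $z_i=0$, then $\ip{r_i}\z=-z_{i-1}/\ell_i\le0$. The vertical component of the left side of \eqref{eq:ind} is then nonpositive, whereas that of the right side is at least $(f_*-\|y\|)\,dt$. This is impossible, so $\nu_i=0$ in all cases. Taking the variation of both sides of \eqref{eq:ind} and using (A1), we obtain $d\mu_i=\|f_i+y\|\,dt$. Since $f_i+y\ne0$ by \eqref{eq:ysmall},
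\begin{equation}\label{eq:ri}
r_i=\frac{f_i+y}{\|f_i+y\|}
\end{equation}
almost everywhere, and everywhere by continuity. Thus, $p_{i-1}=p_i-\ell_ir_i$ is constant. If $i>1$, equation \eqref{eq:trans} for mass $i-1$ gives \eqref{eq:ind} for $i-1$.

By \eqref{eq:ri}, both $r_i$ and $u_i$ are within $\|y\|/\|f_i\|$ of $(f_i+y)/\|f_i\|$. Consequently, $\|\tilde p\|\le2L\|y\|/f_*$, and the first inequality of \eqref{eq:ysmall} gives $\|y\|\le\gamma\|y\|$. It follows that $y=0$, $r_i=u_i$, $\tilde p=0$ and, by \eqref{eq:bal}, $\tilde q_v=0$.
\end{proof}

\subsubsection{Stability Properties}

Solutions with impacts need not depend continuously on their initial conditions, so the usual invariance principle is not available. The following proposition replaces it.

\begin{proposition}\label{prop:dec}
For all $0<c'<c$, there exists $\varepsilon>0$ such that, for every solution of \eqref{eq:model}, \eqref{eq:law} and every $s\ge0$, the inequalities $V(s)\le c$ and $V(s+1)\ge c'$ imply $V(s+1)\le V(s)-\varepsilon$.
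\end{proposition}
\begin{proof}
See Appendix \ref{app:dec}.
\end{proof}

The second proposition describes the cable near the set-point. Fix a tension $T_{c,min}\in(0,\min_i\|f_i\|)$.

\begin{proposition}\label{prop:taut}
There exists $c_0>0$ such that the following holds for all solutions of \eqref{eq:model}, \eqref{eq:law}.
\begin{itemize}
\item[(a)] Suppose that $V(s)\le c_0$ and the cable is taut at time $s$. Then, from time $s$ on, the cable is taut, no mass touches the ground, $h$ is constant, and $d\mu_i=\lambda_i\,dt$ with $\lambda_i\ge T_{c,min}$.
\item[(b)] Under (A4), there exists $c_1\in(0,c_0]$, independent of the solution, such that $V(s)\le c_1$ implies that the cable is taut at time $s+1$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:taut}.
\end{proof}

The third proposition concerns the motion once the impacts have ceased.

\begin{proposition}\label{prop:exp}
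For the rigid model controlled by \eqref{eq:law} with constant $h$, the set-point with $h\tilde q_0=1$ is locally exponentially stable.
\end{proposition}
\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

Together, these propositions give the main result.

\begin{theorem}\label{thm:main}
Consider System \eqref{eq:model} under (A1)--(A3), with or without ground, for any $n\ge1$ and any inertia $J$. Let the set-point be attainable and apply \eqref{eq:law} with $0<\alpha<f_*/(4T_dL)$. Then the following holds for all $K_{p,q},K_{d,q},K_{d,t},\bar\tau>0$.
\begin{itemize}
\item[(i)] The set-point is uniformly globally asymptotically stable. That is, it is Lyapunov stable, and all solutions are bounded and converge to it, uniformly over bounded sets of initial conditions.
\item[(ii)] Assume also (A4). There exists $\kappa>0$ and, for each $c>0$, there exist $t_c,C_c$ such that every solution with $V(0)\le c$ satisfies
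\[
V(t)\le C_c\,e^{-\kappa t}\,V(0),\qquad t\ge0 .
\]
For $t\ge t_c$, its cable is taut and clear of the ground, and all tensions are at least $T_{c,min}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:energy}, $V$ has compact sublevel sets, does not increase, and vanishes only at the set-point with $h\tilde q_0=1$. Since $h\tilde q_0\ge-1/2$, the quantity $h\tilde q_0$ is close to $1$ whenever $R$ is close to $R_d$. This gives stability and uniform boundedness. By Proposition \ref{prop:dec}, $V(0)\le c$ implies $V(t)<c'$ for $t\ge c/\varepsilon+1$. This proves (i).

In the rigid model, $V$ is smooth and, by \eqref{eq:pos}, locally comparable to the squared distance from the set-point. Proposition \ref{prop:exp} therefore gives $c_2\in(0,c_1]$ and $C,\kappa>0$ such that $V(t)\le Ce^{-\kappa(t-s)}V(s)$ for $t\ge s$ along rigid motions with $V(s)\le c_2$. By (i), there exists $t_c\ge1$ such that $V(0)\le c$ implies $V(t_c-1)\le c_2$. By Proposition \ref{prop:taut}, from time $t_c$ on the solution is a motion of the rigid model with the stated tensions. Since $V(t)\le V(0)$ on $[0,t_c]$, (ii) holds with $C_c=\max\{C,1\}e^{\kappa t_c}$.
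\end{proof}

For this law, the constant in \eqref{eq:gamma} cannot be increased in general.

\begin{lemma}\label{lem:sharp}
Let $n=1$ and $T_{max}>m_1g$, without ground. For every $\gamma>1$, there is an attainable set-point for which \eqref{eq:law} with $\alpha=\gamma f_*/(4T_dL)$ has a second equilibrium.
\end{lemma}
\begin{proof}
Let $\hat x,\hat y$ be the horizontal coordinate axes. Take $T_d=m_1g$ and $q_d=(\cos\theta,\hat y\sin\theta)$ with $\theta>0$ small. Then $f_*=2m_1g\sin\theta$, $p_d=L(\hat x\cos\theta-\z\sin\theta)$, and $\alpha=\gamma\sin\theta/(2L)$. Consider the state at rest with $q=(1,0)$, $h=1$, and $p_1=L(\cos\theta-2/\gamma)\hat x$. For small $\theta$, we have $\|p_1\|<L$, so the cable is slack. The thrust balances the weight, and $\alpha\,\z\times\tilde p=-\hat y\sin\theta=\tilde q_v$ gives $\tau=0$.
\end{proof}

\subsection{Rigid Cable}

Rigid segments can carry compression, which creates additional equilibria. The next theorem shows that these attract only a null set. The case $n=1$ is the plant of \cite[Theorem 1]{source}.

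\begin{theorem}\label{thm:rigid}
Consider the rigid model, an attainable set-point, and the smooth law \eqref{eq:law} with $h\equiv1$ and
\[
0<\alpha L\le\tfrac1{10}\min\{1,f_*/T_d\}.
\]
For all $K_{p,q},K_{d,q},K_{d,t},\bar\tau>0$, the set-point with $\tilde q_0=1$ is locally exponentially stable and attracts all initial conditions outside a set of measure zero.
\end{theorem}

\begin{proof}
Here $\gamma\le2/5$, so Proposition \ref{prop:exp} applies. The closed loop is smooth, $V$ is proper, and $\dot V=-D$. By LaSalle's principle, trajectories approach the largest invariant set on which $D=0$. On this set, \eqref{eq:bal} and \eqref{eq:ysmall} hold, and the induction in Lemma \ref{lem:zero} gives $\lambda_ir_i=f_i+y\neq0$. The set thus consists of equilibria satisfying
\begin{equation}\label{eq:signs}
r_i=\sigma_i\frac{f_i+y}{\|f_i+y\|},\qquad\sigma_i\in\{-1,1\}.
\end{equation}

Fix the signs $\sigma_i$ and the sign of $\tilde q_0$. On the ball $\|\tilde q_v\|\le2\alpha L\le1/5$, regard $R$, $y$ and, through \eqref{eq:signs}, $\tilde p$ as functions of $\tilde q_v$. By \eqref{eq:bal}, an equilibrium is a fixed point of $\tilde q_v\mapsto\alpha\,\z\times R^T\tilde p$ in this ball. The quaternion $\tilde q$ is $5/\sqrt{24}$-Lipschitz in $\tilde q_v$, and $R$ is $2$-Lipschitz in $\tilde q$ for the operator norm. Hence, $R$ is $2.1$-Lipschitz in $\tilde q_v$. Moreover, $\|y\|\le2f_*/5$, and on this range $\tilde p$ is $5L/(3f_*)$-Lipschitz in $y$. The Lipschitz constant of the map is therefore at most
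\[
2.1\,\alpha\Big(2L+\frac{5LT_d}{3f_*}\Big)\le0.77 .
\]
It follows that there are at most $2^{n+1}$ equilibria. Since limit sets are connected, every trajectory converges to one of them.

If $\sigma_i=-1$ for some $i$, vary $r_i$ alone. Then $U=-\ell_i\ip{f_i+y}{r_i}+\text{const}$ has a nondegenerate maximum at the equilibrium. If all $\sigma_i=1$, the end of the proof of Lemma \ref{lem:zero} gives $r_i=u_i$ and $\tilde q_0=\pm1$. For $\tilde q_0=-1$, a rotation about $b$ changes only the term $P$ of $U$, which has a nondegenerate maximum there. Thus, at each undesired equilibrium, the Hessian $\mathcal K$ of $U$ has a negative eigenvalue.

Consider the linearization \eqref{eq:lin} at such a point. The least eigenvalue of the symmetric matrix $s^2\mathcal M+s\mathcal D+\mathcal K$ is negative for $s=0$ and positive for large $s$. Hence, the linearization has a real positive eigenvalue. By the center-stable manifold theorem \cite[Theorem III.7]{shub}, the trajectories that remain in a small neighborhood of this equilibrium lie in a $C^1$ submanifold of positive codimension. Its basin is contained in the preimages of this submanifold under the time-$k$ maps, $k\in\mathbb N$. These maps are local diffeomorphisms, so the basin has measure zero.
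\end{proof}

\section{Constraint Enforcement}

Theorem \ref{thm:main} needs no reference governor to enlarge the domain of attraction or to respect the actuator limits. It does allow the cable to go slack during large transients. For planned maneuvers, this can be avoided with the waypoint idea of \cite{nicotra}, still without measuring the cable.

\begin{corollary}
Assume (A1)--(A3). Consider a continuous path $(T_d,q_d)$ of attainable set-points, parameterized by $[0,1]$, along which $\min_i\|f_i\|>T_{c,min}>0$. Choose $\alpha$ and $\bar T$ admissible along the whole path. There exist finitely many waypoints on the path, and times at which to apply them in \eqref{eq:law}, such that every solution starting at rest at the first set-point converges to the last one. At all times, the cable is taut and clear of the ground, and all tensions are at least $T_{c,min}$.
\end{corollary}

\begin{proof}
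The constant $c_0$ is defined in Appendix \ref{app:taut} by inequalities on functions that are continuous in the state and the set-point, and these inequalities are strict at each set-point. By \eqref{eq:pos} and compactness, one value of $c_0$ serves the whole path. Let $V_k$ be the Lyapunov function of waypoint $k$. Choose the waypoints so close that $V_{k+1}\le c_0/2$ at the equilibrium of waypoint $k$.

Suppose that waypoint $k$ is applied from a taut state with $V_k\le c_0$. Proposition \ref{prop:taut}(a) enforces the constraints while it is active. By Theorem \ref{thm:main}(i), we have $V_{k+1}\le c_0$ after a time that does not depend on the solution. Waypoint $k+1$ is applied at that time, and the claim follows by induction.
\end{proof}

For $n=1$, such a path is obtained by moving $p_d$ along a geodesic of the open upper hemisphere with a constant pulling term $T_p\in(T_{c,min},T_{max}-m_1g)$.

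\section{Conclusions}

A position term in the quaternion PD torque turns a tethered quadrotor into a damped mechanical system. Under one static inequality, every attainable hover is uniformly globally asymptotically stable for all positive attitude gains, with bounded inputs, passive contacts, and a lumped-mass cable that may go slack. With uniformly dissipative impacts, tension is restored in finite time and convergence is exponential.

The analysis assumes that the cable is attached at the center of mass, and that the masses and lengths are known well enough to compute $p_d$ exactly. The decay rate is not estimated, and it may deteriorate for small gains or large $n$. Continuum cables are not covered.

\appendix

\section{Proof of Proposition \ref{prop:dec}}\label{app:dec}

We first bound the impulses on $I=(s,s+1]$ when $V(s)\le c$. Below, $C$ denotes constants that depend on $c$ but not on the solution. By Lemma \ref{lem:energy}, the velocities are bounded on $I$.

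Let $\phi_0=0$, and let $\phi_1,\dots,\phi_n$ be Lipschitz vector functions whose values and derivatives are bounded by $C$. Multiplying \eqref{eq:trans} by $\phi_i$, summing, and integrating $\ip{\phi_i}{dv_i}$ by parts, we obtain
\[
\Big|\sum_i\int_I\ip{\phi_i-\phi_{i-1}}{r_i}\,d\mu_i-\sum_i\int_I\ip{\phi_i}{d\nu_i}\Big|\le C .
\]
Define $X:=\sum_i\ell_i\mu_i(I)$ and $Y:=\sum_i|\nu_i|(I)$. We use three choices of $\phi_i$.
\begin{itemize}
\item The choice $\phi_i=p_i$ gives $X\le C+LY$. Without ground, $Y=0$ and this suffices.
\item The choice $\phi_i=z_i\z$ gives $\sum_i\ell_i\int_I\ip{r_i}\z^2\,d\mu_i\le C$, because $z_i\,d\nu_i=0$.
\item The choice $\phi_i=\z$ for $i\ge1$ gives $Y/c_f\le C+\int_I\ip{r_1}\z\,d\mu_1\le C+C\sqrt X$, by (A2), the previous item, and the Cauchy--Schwarz inequality.
\end{itemize}
Hence, $X\le C+C\sqrt X$, and both $X$ and $Y$ are bounded. By \eqref{eq:trans}, so is the total variation of each $v_i$ on $I$.

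Now suppose that the proposition is false. After shifting time, there are solutions indexed by $k$ with $c'\le V^k\le c$ on $[0,1]$ and $V^k(0)-V^k(1)\to0$. By \eqref{eq:diss}, $\int_0^1D^k\to0$, and $h$ does not switch for large $k$. We may assume that $h$ is the same for all $k$.

The functions $p_i^k,q^k,\omega^k$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly, the $v_i^k$ converge pointwise by Helly's theorem, and $\mu_i^k,\nu_i^k$ converge weakly-$*$ on $(0,1)$. By dominated convergence and the uniform convergence of $r_i^k$, the limit satisfies $\dot p_i=v_i$ and $D=0$ almost everywhere, and it satisfies \eqref{eq:model}, \eqref{eq:law} in the sense of distributions.

The inequalities in (A1) and (A2) pass to the limit. On any compact interval where the limit has $\|r_i\|<1$, the measure $\mu_i^k$ vanishes for large $k$. The same is true of $\nu_i^k$ where $z_i>0$. Thus, the limit satisfies (A1) and (A2).

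By Lemma \ref{lem:zero}, $r_i\equiv u_i$ and $\tilde q_v\equiv0$. Hence, $v_i=0$ almost everywhere and $\omega\equiv0$. Since $h\tilde q_0\ge-1/2$, we also have $h\tilde q_0=1$. Therefore, $V^k(t)\to0$ for almost every $t\in(0,1)$, which contradicts $V^k\ge c'$. \qed

\section{Proof of Proposition \ref{prop:taut}}\label{app:taut}

Stack the velocities, forces, and cable impulses into $v$, $F$, and $\mu$, and let $M:=\operatorname{diag}(m_iI_3)$. Define the matrix $G$ by $(Gv)_i:=\ip{r_i}{v_i-v_{i-1}}$. It has full row rank when all $r_i\ne0$. The gaps
\[
\xi_i:=\tfrac12\ell_i(1-\|r_i\|^2)\ge0
\]
have velocity $w:=-Gv$, and the cable is taut exactly when $\xi=w=0$. Away from the ground, \eqref{eq:trans} reads $M\,dv=F\,dt-G^Td\mu$. Consequently,
\begin{equation}\label{eq:gap}
dw=A\,(d\mu-\lambda\,dt),\qquad A:=GM^{-1}G^T,\qquad\lambda:=A^{-1}(GM^{-1}F+\dot Gv),
\end{equation}
where $(\dot Gv)_i=\|v_i-v_{i-1}\|^2/\ell_i$.

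Near the set-point, $A$, $B:=A^{-1}$, and $\lambda$ are smooth functions of the state. Denote their values at the set-point by $\bar A,\bar B,\bar\lambda$. The static balance gives $\bar\lambda_i=\|f_i\|$. Choose $c_0>0$ so that, on the compact set $\{V\le c_0\}$, no mass touches the ground, $h\tilde q_0>0$, and $\|r_i\|\ge1/2$ and $\lambda_i\ge T_{c,min}$ for all $i$. This set is forward invariant, and $h$ does not switch in it. Along a solution in this set, $B$ is Lipschitz and $\lambda$ has locally bounded variation.

Denote left limits by a superscript minus. Since $\xi_i\ge0$, at every positive time with $\xi_i=0$ we have $w_i^-\le0\le w_i$. Thus,
\begin{equation}\label{eq:contact}
\xi_i=0\quad\Longrightarrow\quad|w_i|,\ |w_i^-|\le\|\Delta w\| .
\end{equation}
The product rule for functions of bounded variation and \eqref{eq:gap} give
\begin{equation}\label{eq:normal}
d\big(\tfrac12w^TBw\big)=\big(\tfrac12w^T\dot Bw-\lambda^Tw\big)dt+d\Gamma,\qquad d\Gamma:=\tfrac12(w+w^-)^Td\mu .
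\end{equation}
By (A1) and \eqref{eq:contact}, $\Gamma$ is concentrated on the countable set of jump times. At such a time, $M\Delta v=-G^T\Delta\mu$, so that
\begin{equation}\label{eq:atoms}
\Delta\Gamma=\tfrac12(v+v^-)^TM\Delta v=\Delta\mathcal E\le0,\qquad\Delta v^TM\Delta v=\Delta w^TB\Delta w .
\end{equation}

\paragraph{Part (a).}
Let $N:=\frac12w^TBw+\lambda^T\xi$, so that $N(s)=0$. Since $\lambda_i\ge T_{c,min}$, \eqref{eq:normal} gives
\[
dN\le\tfrac12w^T\dot Bw\,dt+\xi^Td\lambda\le CN\,(dt+|d\lambda|)
\]
for a constant $C$. Therefore,
\[
\sup_{[s,s+\epsilon]}N\le C\big(\epsilon+|d\lambda|((s,s+\epsilon])\big)\sup_{[s,s+\epsilon]}N .
\]
The factor on the right tends to zero with $\epsilon$, so $N=0$ on some interval $[s,s+\epsilon]$.

If $N=0$ on $[s,s')$, then $\xi(s')=0$ and $w^-(s')=0$, and \eqref{eq:normal}, \eqref{eq:atoms} give $w(s')=0$. The argument can then be restarted at $s'$. Hence, $N=0$ on $[s,\infty)$, and \eqref{eq:gap} gives $d\mu=\lambda\,dt$.

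\paragraph{Part (b).}
Let $\bar N:=\frac12w^TBw+\bar\lambda^T\xi$. By \eqref{eq:normal}, \eqref{eq:atoms}, and (A4),
\begin{equation}\label{eq:Nbar}
d\bar N=\big(\tfrac12w^T\dot Bw+(\bar\lambda-\lambda)^Tw\big)dt+d\Gamma,\qquad\Delta\Gamma\le-\beta\,\Delta w^TB\Delta w .
\end{equation}
Let $a_*>0$ be the least eigenvalue of $\bar A$, and fix $S$ such that
\begin{equation}\label{eq:S}
a_*f_*^2S>2\sqrt{2\bar\lambda^T\bar A\bar\lambda}.
\end{equation}
We claim that there exist $c_1\in(0,c_0]$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:claim}
V(s)\le c_1,\quad a:=\sqrt{\bar N(s)}>0\quad\Longrightarrow\quad\bar N(s+Sa)\le\vartheta^2a^2 .
\end{equation}

Suppose not. Then there is a sequence of solutions with $V(s)\to0$ and $\liminf\bar N(s+Sa)/a^2\ge1$. In particular, $a\to0$. Replace time by $(t-s)/a\in[0,S]$, and replace $\xi,w,\mu,\Gamma$ by $\xi/a^2,w/a,\mu/a,\Gamma/a^2$. The equation for $dw$ in \eqref{eq:gap} and the relations \eqref{eq:contact}, \eqref{eq:Nbar} keep their form. Now $\bar N(0)=1$, and along the sequence $A\to\bar A$, $\lambda\to\bar\lambda$, and $\dot B\to0$ uniformly.

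By \eqref{eq:Nbar}, $d\bar N\le o(1)(1+\bar N)\,dt$, so $\bar N$ is uniformly bounded. Using \eqref{eq:Nbar} again, $\bar N(t)=1+\Gamma((0,t])+o(1)$ uniformly in $t$. Since $\Gamma\le0$ and $\liminf\bar N(S)\ge1$, we obtain $\Gamma((0,S])\to0$. Thus, $\bar N\to1$ uniformly, and the largest jump of $w$ tends to zero. Integrating $d\mu=B\,dw+\lambda\,dt$ by parts shows that $\mu((0,S])$ is uniformly bounded.

Identify $\mu_i$ with its distribution function. Use $t+\sum_i\mu_i((0,t])$ as a new parameter, interpolate linearly across the jumps, and rescale the bounded parameter interval to $[0,1]$. Then $t,\mu,w,\xi$ are uniformly Lipschitz functions of the parameter, and a subsequence converges uniformly. With primes denoting derivatives in the parameter, the limit satisfies $t'\ge0$, $t(1)-t(0)=S$, and
\begin{equation}\label{eq:limit}
w'=\bar A\chi,\qquad\chi:=\mu'-\bar\lambda t',\qquad\tfrac12w^T\bar Bw+\bar\lambda^T\xi=1 .
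\end{equation}

By (A1), \eqref{eq:contact}, and the vanishing of the jumps, the limit $\mu_i$ is locally constant wherever $(\xi_i,w_i)\ne(0,0)$. Moreover, $w_i'=0$ almost everywhere on $\{w_i=0\}$. Hence, $\mu'^Tw'=0$ almost everywhere, and
\[
\chi^T\bar A\chi=\chi^Tw'=-t'\,\bar\lambda^Tw' .
\]
Where $t'=0$, this gives $\chi=0$ and $w'=0$. Where $t'>0$, the last equation of \eqref{eq:limit} provides an index $i$ with $(\xi_i,w_i)\ne(0,0)$. For this index $\mu_i'=0$, so that $\|\chi\|\ge f_*t'$. In both cases,
\[
\bar\lambda^Tw'\le-a_*f_*^2\,t'\quad\text{almost everywhere}.
\]
Thus, $\bar\lambda^Tw$ decreases by at least $a_*f_*^2S$. However, \eqref{eq:limit} implies $|\bar\lambda^Tw|\le\sqrt{2\bar\lambda^T\bar A\bar\lambda}$. This contradicts \eqref{eq:S} and proves \eqref{eq:claim}.

Finally, return to the original variables and let $V(s)\le c_1$. Define $s_0:=s$ and $s_{j+1}:=s_j+S\sqrt{\bar N(s_j)}$. By \eqref{eq:claim}, $\bar N(s_j)\le\vartheta^{2j}\bar N(s)$, and $s_j$ increases to a limit
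\[
s_\infty\le s+\frac{S\sqrt{\bar N(s)}}{1-\vartheta}.
\]
Since $\bar N$ has no upward jumps, $\bar N(s_\infty)=0$. Reducing $c_1$ if necessary, we have $s_\infty\le s+1$, and part (a) completes the proof. \qed

\section{Proof of Proposition \ref{prop:exp}}\label{app:exp}

Multiply \eqref{eq:rot} by $\rho$. By \eqref{eq:VE} and the derivatives computed after it, the rigid closed loop is a mechanical system on $(\mathbb S^2)^n\times\mathbb S^3$ with kinetic energy $V-U$ and potential $U$. Its only other forces are $-\sat_{\bar T}(K_{d,t}\ip b{v_n})\,b$ on the UAV and $-\rho\sat_{\bar\tau}(K_{d,q}\omega)$ on the attitude. In local coordinates $\eta$ centered at any equilibrium, the linearization is therefore
\begin{equation}\label{eq:lin}
\mathcal M\ddot\eta+\mathcal D\dot\eta+\mathcal K\eta=0 .
\end{equation}
The three matrices are symmetric, $\mathcal M>0$, and $\mathcal K$ is the Hessian of $U$. The matrix $\mathcal D\ge0$ represents the quadratic form $K_{d,t}\ip b{v_n}^2+\rho K_{d,q}\|\omega\|^2$.

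At the set-point, $\mathcal K>0$ by \eqref{eq:pos}. Let $\eta e^{st}$, with complex $\eta\ne0$, solve \eqref{eq:lin}. Then
\[
s^2\,\eta^*\mathcal M\eta+s\,\eta^*\mathcal D\eta+\eta^*\mathcal K\eta=0,
\]
so $\operatorname{Re}s<0$ unless $\eta^*\mathcal D\eta=0$. Assume the latter, and denote by $\delta$ the first variations along this mode. The attitude component of $\eta$ vanishes, and $b_d^T\delta p_n=0$. Hence, $\delta(Tb)=0$. The linearized attitude equation gives $b_d\times\delta p_n=0$, and therefore $\delta p_n=0$.

The linearized equation of mass $n$ now reads
\[
\delta\lambda_n\,u_n+\|f_n\|\,\delta r_n=0 .
\]
Since $u_n^T\delta r_n=0$, both terms vanish. Thus, $\delta p_{n-1}=0$, and segment $n$ transmits no force variation. The same argument applies in turn to masses $n-1,\dots,1$ and gives $\eta=0$, a contradiction. The linearization is therefore Hurwitz. \qed

\end{document}
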